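\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pmax}{\textsc{Max}}
\newcommand{\pmin}{\textsc{Min}}
\newcommand{\val}{\mathbf v}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Kb}{\bar K}

\title[Bounded Loss from the Values]{Bounded Loss from the Values of a Stochastic Mean Payoff Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A player is told the graph of a finite perfect information stochastic mean
payoff game and the values of its states and actions, but neither the
probabilities nor the rewards. We prove that, if he observes the whole
play, then he can play optimally, and that his expected total reward never
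falls more than a constant behind what the value promises. The constant
depends on the game. For bounded size and mixing, it is of order
$\Delta^{-1}\log\log\Delta^{-1}$ in the gap~$\Delta$ of the game, and this
order cannot be improved.
\end{abstract}

\maketitle

This note is about zero-sum stochastic games of perfect information. Such a
{\it game} is played by \pmax\ and \pmin\ on a finite directed graph, with
a set~$S$ of $n$~{\it states} and with $m$~edges, called {\it transitions}.
Every state belongs to one of the players, and the transitions that leave
it are partitioned into one or more {\it actions}. We count the owners and
this partition as part of the graph. An action~$A$ carries a {\it reward}
$r(A)\in[0,1]$ and a probability vector~$p_A$ on its transitions.
Probabilities may vanish, so the graph need only list the transitions that
have not been ruled out. If $f$ is a function on~$S$ and $q$ is a
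probability vector on the transitions of an action, then $qf$ denotes the
$q$-average of~$f$ over their destinations.

At move $i=0,1,\dotsc$ the owner of the state~$s_i$ picks one of its
actions~$A_i$, and a transition drawn from~$p_{A_i}$ leads to~$s_{i+1}$.
\pmin\ pays \pmax\ the {\it mean payoff}
\[
\liminf_{T\to\infty}\frac1T\sum_{i<T}r(A_i).
\]
Every initial state~$s$ has a value~$\val(s)$, and both players have
positional strategies that are optimal from all states~\cite{LL69,FV97}.
The value of an action is $\val(A)=p_A\val$. The value of a state is the
largest value of its actions if it belongs to~\pmax, and the smallest if it
belongs to~\pmin. We define the {\it loss} of a strategy of~\pmax\ as
\[
\sup\Bigl(T\,\val(s_0)-\E\sum_{i<T}r(A_i)\Bigr),
\]
where the supremum is over all horizons~$T$, all initial states, and all
strategies of~\pmin, who may use memory and randomization.

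Andersson and Miltersen~\cite{AM09} asked whether optimal positional
strategies are easy to recover from the values. Mamino~\cite{Mam15} showed
that, up to polynomial time reductions, this is as hard as solving the
game, and Dorfman and Zwick~\cite{DZ26} proved the same for deterministic
games. Polynomial time algorithms for solving the games have since been
announced (see~\cite{ACIT26} and the work of OpenAI credited there). In all
these results the player knows the game, so the values tell him nothing
that he could not work out. Mamino also remarks that strategies with memory
should be easier to find. We allow memory, and we ask what the values are
worth to a player who receives them {\it instead of} the probabilities and
the rewards.

Without the values, a strategy that learns a family of games well has in
general infinite loss, already for two-armed bandits~\cite{LR85}. The
bounds of~\cite{WHL17,CGG23} for learning mean payoff games assume a finite
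diameter and grow as a power of~$T$. With the value, the results that we
know of concern one player. For bandits, finite loss was obtained by Lai
and Robbins~\cite{LR84}, and explicit bounds are in~\cite{BPR13,GMS19}.
(The lower bound stated as Theorem~8 of~\cite{BPR13} has an acknowledged
error in its proof.) The closest work is that of Hajiabolhassan and
Ortner~\cite{HO25}, who obtain constant regret in communicating Markov
decision processes with respect to a known level strictly below the value.
We will reach the value itself, against an opponent, and with no assumption
of connectivity.

Our bound involves two parameters. A pair of positional strategies turns
the game into a Markov chain, with some mean payoff~$g(s)$ from each
state~$s$. The {\it gap}~$\Delta$ is the least positive number of the form
$\val(s)-g(s)$, over all pairs and all their recurrent states~$s$. If there
is none, we put $\Delta=1$. The {\it mixing bound}~$H$ is the least number
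$H\ge2$ such that, for every pair, a recurrent state is reached from
everywhere in expected time at most~$H$, and
\[
\Bigl|\,\E\sum_{i<T}r(A_i)-T\,g(s_0)\Bigr|\le H
\]
for all~$T$ and all recurrent~$s_0$. Similar parameters are used
in~\cite{ZC24}. Every game has $\Delta>0$ and $H<\infty$, and \pmax\ is
told neither. Logarithms are natural unless a base is shown, and the
constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{th-main}
\pmax\ has a deterministic strategy that depends only on the graph, on the
values of the states and actions, and on the actions, rewards and
transitions of the past moves of both players, and that in every game is
optimal and has loss
\[
O\biggl(\frac{mH\log H}{\Delta}\Bigl(\log(mH)+\log\log\frac4\Delta\Bigr)
+\frac{nH^2}{\Delta}\biggr).
\]
If some state is reached in expected time at most $R\ge1$, from every state
and whatever the players do, then $nH^2/\Delta$ can be replaced by~$nHR$.
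\end{theorem}

When all states have the same value, the information given to \pmax\ is the
graph and one number. In general the values of his actions cannot be
dispensed with, since he might have to choose once and for all between two
unknown lotteries on absorbing states. In the {\it $\beta$-recurrent} games
of~\cite{Mam15}, every action leads to a fixed state with probability at
least $1-\beta$, so both $H$ and~$R$ are $O(1/(1-\beta))$. Up to
logarithmic factors, the loss is then at most
\[
\frac{m}{(1-\beta)\Delta}+\frac{n}{(1-\beta)^2}.
\]
Proposition~\ref{th-lower} will show that the first term is necessary, and
that so is the iterated logarithm in Theorem~\ref{th-main}.

The strategy maintains an optimistic potential on the states, and corrects
it at the current state only. We will first show that errors smaller
than~$\Delta/2$ can be removed altogether from a potential. Then we will
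show that the errors of our strategy exceed this threshold by a bounded
total amount. The potential can be replaced only a bounded number of times
in this analysis, and we will get that from its monotonicity.

Call an action~$A$ at a state~$s$ {\it admissible} if $s$ belongs to~\pmin,
or if $\val(A)=\val(s)$. Put
\[
\rho(A)=r(A)-\val(s)\in[-1,1].
\]

\begin{definition}\label{def-strategy}
In the {\it descent strategy}, \pmax\ keeps a number~$K$, initially~$2$,
and a function $h\colon S\to[0,K]$, initially constant equal to~$K$. Let
\[
L(K,N)=2\log\bigl(4mK^3(1+\lfloor\log_2N\rfloor)^2\bigr).
\]
An action that has never been played has {\it index} $U(A)=K$. If $A$ has
been played $N\ge1$ times, with empirical frequencies~$\hat p$, then
\[
U(A)=\rho(A)+\max_q\,qh,
\]
where $q$ ranges over the probability vectors such that
\begin{equation}\label{eq-box}
\bigl|\sqrt{q(e)}-\sqrt{\hat p(e)}\bigr|\le\sqrt{L(K,N)/N}
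\end{equation}
for all transitions~$e$ of~$A$. At his own states, \pmax\ plays the first
admissible action of largest index. Whenever either player chooses an
action~$A$ at a state~$s$, \pmax\ makes the following update, using the
index that $A$ had before this move. If $U(A)\ge0$, he replaces $h(s)$ with
$\min(h(s),U(A))$. Otherwise he {\it restarts}: he doubles~$K$ and sets $h$
constant equal to the new~$K$. The observations are never discarded.
\end{definition}

The maximum over~$q$ is found by sorting the destinations according to~$h$
and assigning mass greedily, so the strategy never solves a game. The
update of~$h$ comes from real-time search and dynamic
programming~\cite{Kor90,BBS95}, and the optimistic choice of~$q$ is as
in~\cite{JOA10}. In the analysis, the idea of discarding errors below the
gap comes from the work of Simchowitz and Jamieson~\cite{SJ19} on episodic
problems, and that of accounting for variances is as in~\cite{AOM17}. The
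next lemma is what makes it possible to discard small errors in mean payoff
games. For a function~$f$ on~$S$ and an action~$A$ at~$s$, define the
{\it deficit}
\[
D_f(A)=f(s)-\rho(A)-p_Af,
\]
and write $x_+=\max(x,0)$.

\begin{lemma}\label{th-clip}
\textup{(i)} There is $h^*\colon S\to[0,3H]$ such that $D_{h^*}(A)\le0$ for
all actions of~\pmin, and for at least one admissible action at each state
of~\pmax.

\textup{(ii)} For every $f\colon S\to[0,\infty)$, with maximum~$F$, there
is $\varphi_f\colon S\to[0,2F+3H]$ such that, for all admissible~$A$,
\[
D_{\varphi_f}(A)\le2\bigl(D_f(A)-\Delta/2\bigr)_+.
\]
\end{lemma}

\begin{proof}
Both functions come from an optimal stopping problem. Let $B$ be a set of
actions containing at least one at each state, and let $w$ be a real
function on~$B$. Suppose that
\begin{equation}\label{eq-stop}
\E\sum_{i<\theta}w(A_i)\ge-W
\end{equation}
for every positional choice of actions from~$B$, every initial state, and
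every bounded stopping time~$\theta$. We claim that some
$\varphi\colon S\to[0,W]$ satisfies $\varphi(s)\le w(A)+p_A\varphi$ for all
states~$s$ and all $A\in B$ at~$s$.

Indeed, for $\lambda\in(0,1)$, let $\psi_\lambda(s)$ be the least expected
$\lambda$-discounted sum of~$w$ for a single controller who chooses actions
from~$B$ and may stop at any time. Then $\psi_\lambda\le0$ and
$\psi_\lambda(s)\le w(A)+\lambda p_A\psi_\lambda$. The optimum is attained
by a positional choice, stopped at the hitting time~$\theta$ of a set of
states. Hence
\[
\psi_\lambda(s)=\sum_{T\ge1}(1-\lambda)\lambda^{T-1}\,
\E\sum_{i<\min(\theta,T)}w(A_i)\ge-W.
\]
Adding $W$ to a limit point of~$\psi_\lambda$ as $\lambda\to1$ proves the
claim.

Now fix a positional choice of admissible actions, with transition
matrix~$P$, and regard functions of the actions as functions of the states.
Since $P\val\ge\val$, the value is constant on each recurrent class. On
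such a class, let $b$ be the Ces\`aro limit of $\E\sum_{i<T}(r(A_i)-g)$, as
a function of the initial state. Then $|b|\le H$ and
\[
\rho=\gamma+b-Pb,
\]
where the constant $\gamma=g-\val$ is either nonnegative or at
most~$-\Delta$.

For~(ii), let $B$ consist of all admissible actions, and take
$w=\rho+2(D_f-\Delta/2)_+$. On a class with $\gamma\ge0$ we have
$w\ge\rho\ge b-Pb$. On a class with $\gamma\le-\Delta$ we have
\[
w\ge\rho+2D_f-\Delta=2(f-Pf)-\rho-\Delta\ge(2f-b)-P(2f-b).
\]
In both cases, by optional stopping, the moves made after entering the
class contribute at least $-2F-2H$ to the expectation in~\eqref{eq-stop}.
The earlier moves contribute at least~$-H$, because $w\ge-1$. So the claim
applies with $W=2F+3H$.

For~(i), let $B$ consist of all actions of~\pmin\ and those of an optimal
positional strategy of~\pmax. The latter are admissible, since for an
optimal pair $\val=g=Pg$. Take $w=\rho$. By optimality every class has
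$\gamma\ge0$, so the claim applies with $W=3H$.
\end{proof}

We may suppose that the successive outcomes of each action are drawn in
advance, independently, and revealed as the action is played. Call a power
of two~$K$ {\it reliable} if $q=p_A$ satisfies~\eqref{eq-box} for all
actions~$A$ and all $N\ge1$. Let $\Kb$ be the least reliable power of two
with $\Kb\ge3H$. This random variable does not depend on the strategies.
From now on \pmax\ follows the descent strategy, and we write
\[
c_i=\bigl(h(s_i)-U(A_i)\bigr)_+,
\]
where $h$ and~$U$ are taken at the beginning of move~$i$.

\begin{lemma}\label{th-levels}
For every power of two $K\ge3H$ we have $\PP(\Kb>K)\le K^{-3}$. The number
kept by the descent strategy never exceeds~$\Kb$, and
$\sum_ic_i\le6n\Kb$.
\end{lemma}

\begin{proof}
Let $\hat p_N$ be the frequency in $N$ independent trials of an event of
probability~$p$, and let $\kl$ denote the relative entropy of Bernoulli
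distributions. The maximal form of Chernoff's bound states that, for
$x\ge p$, the probability that $\hat p_N\ge x$ for some $N\ge M$ is at most
$e^{-M\kl(x,p)}$. The same holds for the lower tail. Moreover
$\kl(x,p)\ge(\sqrt x-\sqrt p)^2$. Thus the true probability of a given
transition violates~\eqref{eq-box} for some $2^j\le N<2^{j+1}$ with
probability at most
\[
2e^{-L(K,2^j)/2}=\frac1{2mK^3(j+1)^2}.
\]
Summing over the transitions and over $j\ge0$ gives the first statement.

Suppose that the strategy reaches $K=\Kb$. At that moment $h\ge h^*$. Let
$A$ be played at~$s$ while this inequality holds. If $s$ belongs to~\pmin,
put $A'=A$. Otherwise let $A'$ be the action provided by
Lemma~\ref{th-clip}(i). In both cases $U(A)\ge U(A')$. Either $A'$ is new
and $U(A')=\Kb\ge h^*(s)$, or, by reliability,
\[
U(A')\ge\rho(A')+p_{A'}h\ge\rho(A')+p_{A'}h^*\ge h^*(s).
\]
Since $h^*(s)\ge0$, there is no restart, and the update preserves
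$h\ge h^*$. Hence $K$ never changes again.

Except at a restart, $c_i$ is the amount by which $h(s_i)$ is lowered. At a
restart, $c_i\le K+1$. The moves made with a given~$K$ therefore contribute
at most $nK+K+1\le3nK$, and the successive values of~$K$ sum to at
most~$2\Kb$.
\end{proof}

We will apply Lemma~\ref{th-clip}(ii) to a modification of~$h$. With $h$
and~$K$ taken at the beginning of move~$i$, let $\eta=\Delta/(8K)$, and let
$f_i$ be the function $h+\eta h^2$ rounded down to a multiple of~$\Delta/8$.
It takes values in $[0,9K/8]$. The quadratic term will pay for the variance
of the transitions, and the rounding will make changes rare.

\begin{lemma}\label{th-excess}
Almost surely,
\[
\sum_i\bigl(D_{f_i}(A_i)-\Delta/2\bigr)_+
=O\biggl(n\Kb+\frac{m\Kb\log\Kb}{\Delta}
\Bigl(\log(m\Kb)+\log\log\frac4\Delta\Bigr)\biggr).
\]
\end{lemma}

\begin{proof}
The first use of an action contributes at most $9\Kb/8+1$, so first uses
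contribute $O(m\Kb)$ in all. Consider a move~$i$ at a state~$s$ whose
action~$A$ has $d$~transitions and has been played $N\ge1$ times before.
Write $p=p_A$, let $q$ attain the maximum in~$U(A)$, and put
\[
x(e)=\sqrt{q(e)}-\sqrt{p(e)},\qquad y=\sum_ex(e)^2,\qquad V=p(h^2)-(ph)^2.
\]
We have $V\le K^2/4$ and $y\le2$. Since $\Kb$ is reliable and $K\le\Kb$,
the triangle inequality gives
\begin{equation}\label{eq-y}
y\le4dL(\Kb,N)/N.
\end{equation}
Now $q-p=2x\sqrt p+x^2$. Applying this to $h-ph$ and using the
Cauchy--Schwarz inequality, we get $qh-ph\le2\sqrt{yV}+Ky$. As
$h(s)\le\rho(A)+qh+c_i$, it follows that
\[
D_h(A)\le X,\qquad\text{where}\quad X=c_i+2\sqrt{yV}+Ky.
\]
In particular $h(s)-ph\le X+1$, and so $h(s)^2-(ph)^2\le2K(X+1)$. Therefore
\[
D_{h+\eta h^2}(A)=D_h(A)+\eta\bigl(h(s)^2-(ph)^2\bigr)-\eta V
\le2X+\Delta/4-\eta V.
\]
Rounding increases the deficit by at most~$\Delta/8$, whence
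\[
\bigl(D_{f_i}(A)-\Delta/2\bigr)_+\le2c_i+z,\qquad
z=\bigl(4\sqrt{yV}-\eta V+2Ky-\Delta/8\bigr)_+.
\]
By Lemma~\ref{th-levels}, the terms~$2c_i$ sum to $O(n\Kb)$.

It remains to sum~$z$ over the uses of a fixed action~$A$. From the bounds
on $V$ and~$y$, and from $4\sqrt{yV}-\eta V\le4y/\eta$, we get respectively
\begin{equation}\label{eq-z}
z\le5\Kb\sqrt y,\qquad z\le\bigl(34\Kb y/\Delta-\Delta/8\bigr)_+.
\end{equation}
So $z>0$ requires $y>\Delta^2/(272\Kb)$. By~\eqref{eq-y} and the crude
estimate $L(\Kb,N)=O(\sqrt N\log(m\Kb))$, this forces
$N\le(m\Kb/\Delta)^{O(1)}$. For these~$N$ we have $L(\Kb,N)\le\ell$, for a
suitable
\[
1\le\ell=O\bigl(\log(m\Kb)+\log\log(4/\Delta)\bigr).
\]
Put $a=4d\ell$. Every use with $z>0$ has $y\le a/N$ and
$N<272\Kb a/\Delta^2$. We use the first bound of~\eqref{eq-z} for
$N\le a/\Delta^2$, and the second for larger~$N$. The total is at most
\[
\frac{10\Kb a}{\Delta}+\frac{34\Kb a}{\Delta}\bigl(1+\log(272\Kb)\bigr)
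=O\Bigl(\frac{d\ell\Kb\log\Kb}{\Delta}\Bigr).
\]
The numbers~$d$ of the various actions sum to~$m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
Only admissible actions are played, so $\val(s_i)$ is a bounded
submartingale. Hence
\[
T\,\val(s_0)-\E\sum_{i<T}r(A_i)\le-\E\sum_{i<T}\rho(A_i).
\]
Fix a choice of~$\varphi_f$ for every~$f$, and let
$\varphi_i=\varphi_{f_i}$. This function is determined before move~$i$, and
it takes values in $[0,4\Kb]$. By Lemma~\ref{th-clip}(ii),
\begin{equation}\label{eq-sum}
-\sum_{i<T}\rho(A_i)\le M_T
+\sum_{i<T}\bigl(\varphi_i(s_{i+1})-\varphi_i(s_i)\bigr)
+2\sum_{i<T}\bigl(D_{f_i}(A_i)-\Delta/2\bigr)_+,
\end{equation}
where $M_T=\sum_{i<T}(p_{A_i}\varphi_i-\varphi_i(s_{i+1}))$. As
$K\le2^{i+1}$ at move~$i$, the process~$M_T$ is integrable, and it is a
martingale of mean~$0$.

Between restarts, each coordinate of~$f_i$ is nonincreasing, so it changes
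at most $9K/\Delta$ times. Thus the whole play splits into at most
$20n\Kb/\Delta$ intervals on which $f_i$ is constant. On each of them the
middle sum of~\eqref{eq-sum} telescopes to at most~$4\Kb$, for a total of
$80n\Kb^2/\Delta$. Together with Lemma~\ref{th-excess}, this gives
\begin{equation}\label{eq-path}
-\sum_{i<T}\rho(A_i)\le M_T+Z,
\end{equation}
where $Z$ is the bound in the statement with $\Kb$ in place of~$H$. The
least power of two that is at least~$3H$ is smaller than~$6H$, and beyond
it the tail of~$\Kb$ decays cubically by Lemma~\ref{th-levels}. Taking
expectations proves the first bound on the loss.

The conditional variances of the increments of~$M_T$ are at most
$16\Kb^2$, which is almost surely finite. By the strong law for
martingales, $M_T/T\to0$ almost surely. By~\eqref{eq-path}, the mean payoff
is then almost surely at least $\lim_i\val(s_i)$. This limit has
expectation at least~$\val(s_0)$, so the strategy is optimal.

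Suppose now that a state~$s_*$ is always reached in expected time at
most~$R$. We postpone, in the analysis only, every change of potential
until the next visit to~$s_*$. Let $j(i)$ be the last $j\le i$ with
$s_j=s_*$, or~$0$ if there is none. Inequality~\eqref{eq-sum} also holds
with $f_{j(i)}$ and~$\varphi_{j(i)}$ in place of $f_i$ and~$\varphi_i$. The
middle sum now vanishes between consecutive visits to~$s_*$, so it is at
most~$8\Kb$. The last term increases by at most
\[
4\sum_i\|f_i-f_{j(i)}\|_\infty
\le4\sum_{t\ge1}\theta_t\,\|f_t-f_{t-1}\|_\infty,
\]
where $\theta_t$ is the least $k\ge0$ with $s_{t+k}=s_*$. The history
before move~$t$ determines $f_t-f_{t-1}$, and given this history
$\theta_t$ has expectation at most~$R$. By monotonicity between restarts,
$\sum_t\|f_t-f_{t-1}\|_\infty=O(n\Kb)$. The expected increase is therefore
$O(nHR)$.
\end{proof}

We do not know whether the terms $nH^2/\Delta$ and~$nHR$ are necessary. For
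the other term we have the following lower bounds, which need only one
player. The first adapts an example of~\cite{JOA10}. The second is an
instance of Farrell's iterated logarithm bound for sequential
tests~\cite{Far64}, and we include a direct proof.

\begin{proposition}\label{th-lower}
In each of the following families, the games share the graph, the rewards,
and the values of all states and actions. Strategies may be randomized.

\textup{(i)} For every integer $k\ge2$, every $H\ge2$ and every
$0<\Delta\le1/10$, there are $k$~games, with $2$~states and $2k+2$
transitions, such that every strategy has loss at least $kH/(800\Delta)$ in
one of them. They have gap~$\Delta$ and mixing bound at most~$H$, and they
are $\beta$-recurrent with $1/(1-\beta)=2H$.

\textup{(ii)} There are games $G_\varepsilon$, for
$0\le\varepsilon\le1/4$, with $3$~states, mixing bound~$2$, and gap
$\varepsilon/2$ when $\varepsilon>0$, with the following property. If a
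strategy has loss~$\Lambda_\varepsilon$ in~$G_\varepsilon$, and
$\Lambda_0<\infty$, then
\[
\limsup_{\varepsilon\to0}
\frac{\varepsilon\,\Lambda_\varepsilon}{\log\log(1/\varepsilon)}>0.
\]
\end{proposition}

\begin{proof}
We use the chain rule and the data processing inequality for relative
entropy, Pinsker's inequality, and the estimates
\[
x\log(1/y)-\log2\le\kl(x,y)\le\frac{(x-y)^2}{y(1-y)}.
\]

(i) Let $\delta=1/(2H)$, and define $\varepsilon$ by
$\Delta=\varepsilon/(4+2\varepsilon)$, so that
$\varepsilon\le5\Delta\le1/2$. The states are $0$ and~$1$, and every action
at~$s$ has reward~$s$. The only action at~$1$ leads to~$0$ with
probability~$\delta$. At~$0$, \pmax\ has $k$~actions. In the $j$-th game,
the $j$-th action leads to~$1$ with probability $\delta(1+\varepsilon)$,
and the others, which we call wrong, do so with probability~$\delta$. The
remaining probability is on loops. The value is
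$(1+\varepsilon)/(2+\varepsilon)=1/2+\Delta$, and a wrong action has mean
payoff~$1/2$. Each chain has second eigenvalue in $[0,1-2\delta]$, so the
mixing bound is at most~$H$.

Put $b(0)=0$ and $b(1)=1/(\delta(2+\varepsilon))$. Then $D_b$ equals
$2\Delta$ on the wrong actions and $0$ on the others. Starting from~$0$,
the loss is therefore at least $2\Delta$ times the expected number of wrong
actions. Consider the first $t=\lfloor k/(16\delta\varepsilon^2)\rfloor$
choices at~$0$. If the strategy is run with all $k$ probabilities equal
to~$\delta$, some action~$j$ is chosen at most $t/k$ times on average. The
relative entropy of this experiment with respect to the $j$-th game is at
most $2\delta\varepsilon^2t/k\le1/8$, so their total variation distance is
at most~$1/4$. In the $j$-th game, then, on average at least $t/4$ choices
are wrong. Since $t\ge kH/(400\Delta^2)$, the bound follows.

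(ii) A round consists of two moves. At the initial state \pmax\ picks one
of two actions of reward~$0$, and goes to a state $0$ or~$1$. From there he
returns, with reward $0$ or~$1$ respectively. The probabilities of
reaching~$1$ with the two actions are $(1/2,1/4)$ in~$G_0$, and
$(1/2-\varepsilon,1/2)$ in~$G_\varepsilon$ for $\varepsilon>0$. All values
are~$1/4$.

As $\Lambda_0<\infty$, the second action is almost surely used finitely
often in~$G_0$. So there is~$M$ such that the round~$\theta$ of its
$(M+1)$-th use is infinite with positive probability. Let $\PP'$ be the law
of the play when the probabilities are $(1/2,1/2)$. A history with at most
$M$ uses of the second action is at least $(2/3)^M$ times as likely
under~$\PP'$ as in~$G_0$. Hence $\alpha=\PP'(\theta=\infty)>0$.

Let $\varepsilon_j=2^{-j^2}$ for $j\ge2$, and let $\PP_j$ and~$\E_j$ refer
to~$G_{\varepsilon_j}$. We have
$\Lambda_{\varepsilon_j}\ge\varepsilon_j(\E_j\theta-M-1)$. If the statement
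fails, then $\E_j\theta=o(\varepsilon_j^{-2}\log j)$. Put
$t_j=\lfloor\alpha\varepsilon_j^{-2}(\log j)/8\rfloor$, and let $W_j$ be
the event $t_{j-1}<\theta\le t_j$. Over $t$~rounds, the relative entropy
of~$\PP_j$ with respect to~$\PP'$ is at most $4\varepsilon_j^2t$. Since
$\varepsilon_j^2t_{j-1}\to0$, Pinsker's inequality gives
$\PP_j(\theta>t_{j-1})\ge\alpha-o(1)$. Markov's inequality gives
$\PP_j(\theta>t_j)=o(1)$. So $\PP_j(W_j)\ge\alpha/2$ for large~$j$, and
\[
\frac\alpha2\log\frac1{\PP'(W_j)}-\log2
\le4\varepsilon_j^2t_j\le\frac\alpha2\log j.
\]
Thus $\PP'(W_j)\ge2^{-2/\alpha}/j$ for all large~$j$. This is impossible,
because the events~$W_j$ are disjoint.
\end{proof}

We close by observing that \pmax\ must see the actions of his opponent: the
values, the states and the rewards are not enough. Let him choose, in each
round, one of two states of~\pmin. There she tosses one of two coins, whose
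outcome leads as above to a reward of $0$ or~$1$ and to the next round. All
other rewards are~$0$. Three of the four coins are fair, and the fourth
gives~$1$ with probability~$1/4$. Placing it at either of her states gives
two games, with all values equal to~$1/6$. If \pmax\ does not see which
coin is tossed, the two games look the same as long as \pmin\ uses fair
coins, and then he chooses one of her states at least $t/2$ times on
average in $t$~rounds. Put the biased coin there, and let her use it with
probability~$4\varepsilon$, where $\varepsilon=1/(8\sqrt t)$. By Pinsker's
inequality he still goes there at least $t/4$ times on average, and so
falls behind by at least $\sqrt t/32$. As $t$ is arbitrary, every strategy
that ignores the actions of~\pmin\ has infinite loss in one of the two
games.

\end{document}
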